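\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,enumitem,algorithm,algpseudocode,hyperref}
\newtheorem{prop}{Proposition}[section]
\newtheorem{theo}[prop]{Theorem}
\newtheorem{cor}[prop]{Corollary}
\newtheorem{lem}[prop]{Lemma}
\newcommand{\RR}{\mathbb R}
\newcommand{\TT}{\mathbb T}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\X}{\mathsf X}
\newcommand{\CP}{C_{\mathrm P}}
\newcommand{\Ea}{\mathcal E}
\newcommand{\Da}{\mathcal D}
\newcommand{\Var}{\operatorname{Var}}

\begin{document}

\begin{center}
{\Large\textbf{Optimal Transport between Nearby Log-Lipschitz Posteriors under a Poincar\'e Inequality: a Threshold for Polynomial Time}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Multilevel Monte Carlo for Bayesian inverse problems calls for couplings of consecutive posteriors with exact marginals and small quadratic cost. We ask how close two posteriors must be for a near-optimal coupling to be computable. Let $\pi$ be a law on $[-1,1]^d$ with $\Lambda$-Lipschitz log-density and Poincar\'e constant $\CP$, where $\Lambda\ge1$ and $\Lambda^2\CP\ge1$. Let $\pi'$ be $\pi$ reweighted by a measurable function with values in $[1-h,1]$. If $h\le10^{-6}\epsilon^4/(d\Lambda^2\CP)$, we show that a sample of $\pi$ can be moved to an exact sample of $\pi'$ with root mean square displacement at most $(1+\epsilon)W_2(\pi,\pi')+\epsilon h$. The expected number of evaluations of the unnormalized densities is polynomial in $d$, $\Lambda$, $\CP$ and $1/\epsilon$, and is bounded independently of $h$. No convexity is assumed. Conversely, let $\Lambda\ge d$ be polynomial in $d$ and let $h$ exceed a large constant times $(d\log\Lambda)^2/\Lambda^2$. Then, even with $\CP=60$ and a small fixed $\epsilon$, the same guarantee requires exponentially many evaluations in the worst case, although both laws remain easy to sample. The exponent $2$ of $\Lambda$ is therefore sharp. The algorithm also follows Lipschitz curves of such posteriors at nearly their Wasserstein length.

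\medskip
\noindent\textbf{Keywords:} Optimal Transport, Poincar\'e Inequality, Exact Simulation, Query Complexity, Multilevel Monte Carlo.
\end{abstract}

\section{Introduction}

In a Bayesian inverse problem governed by a differential equation, each resolution of the solver defines its own posterior. Multilevel Monte Carlo (MLMC) \cite{giles} saves work by sampling consecutive posteriors in pairs that lie close together, and the closest pairs are given by optimal transport. Beh, Del Moral and Jasra \cite{bdj} learn an entropic approximation of this transport and correct it with Metropolis--Hastings steps. Their complexity bound holds for an oracle that supplies an exact, nearly optimal coupling. The implemented method is biased, and the steps that reduce the bias also separate the pairs.

This article asks when such an oracle can be built. A Poincar\'e inequality and some regularity are enough to sample a posterior in polynomial time. We show that they are also enough for optimal transport if the two posteriors are sufficiently close, and that they are not enough otherwise.

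\subsection{Coupling discretized posteriors}\label{sec:problem}

Let $\X=[-1,1]^d$ carry the uniform prior, as in \cite[Section 3.2]{bdj}, and consider
\[
\pi(dx)\propto e^{-\Phi(x)}dx,\qquad \pi'(dx)\propto w(x)\,\pi(dx).
\]
Here $\Phi$ is the misfit at one level and $w$ is a rescaled likelihood ratio between that level and the next. We use two assumptions, whose constants are known to the algorithm.
\begin{enumerate}[label=(A\arabic*),leftmargin=3.2em,series=ass]
\item\label{A1} $\Phi$ is $\Lambda$-Lipschitz, and $\Var_\pi(g)\le\CP\,\pi(|\nabla g|^2)$ for all $g\in C^1(\X)$. The constants satisfy $\Lambda\ge1$ and $\Lambda^2\CP\ge1$, which can be arranged by increasing them.
\item\label{A2} $w$ is measurable and $1-h\le w\le1$, where $0<h\le1/2$.
\end{enumerate}
Given $X\sim\pi$, we wish to produce $Y\sim\pi'$ with $\E|Y-X|^2$ close to its minimum $W_2^2(\pi,\pi')$. An algorithm may evaluate $\Phi$ and $w$ pointwise, compute with real numbers, and draw uniform and Gaussian variables. Its \emph{cost} is the number of evaluations. Our algorithms use $O(d)$ other operations per evaluation.

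\subsection{Background on linearized optimal transport}\label{sec:linear}

Write $f=d\pi'/d\pi-1$ and
\[
\|f\|_{-1}=\sup\{\pi(fg):\ g\in C^1(\X),\ \pi(|\nabla g|^2)\le1\}.
\]
Under \ref{A1}--\ref{A2} we have $|f|\le2h$, $\pi(f^2)\le h^2$ and $\|f\|_{-1}\le\CP^{1/2}h$. For a small perturbation of fixed shape, $W_2(\pi,\pi')$ equals $\|f\|_{-1}$ to first order \cite{ov,peyre}. The optimal displacement is then approximately the gradient of the solution of a Poisson equation with source $f$. Integrating such a field gives a transport, as in \cite{dm}.

This does not yet give a multilevel algorithm. Monte Carlo can estimate the field to a fixed relative accuracy, but the resulting marginal is not exact. Conversely, rejection sampling is exact, but it moves a fraction of order $h$ of the particles by a distance of order one. Its mean square displacement is then of order $h$, whereas $W_2^2=O(h^2)$.

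\subsection{Related work, contributions and paper structure}

Multilevel methods for posteriors have been based on Markov chains \cite{dkst}, on reweighting \cite{mlsmc} and on fitted transports \cite{bdj,bdj2}. The guarantees in \cite{bdj} for the fitted kernels depend on fitting errors that are not bounded there, and their constants are exponential in the maximal misfit. Estimating a transport map from samples suffers from the curse of dimensionality \cite{hr}, and computing transport costs to high precision is \#P-hard \cite{tsk}.

The problem of transporting a given sample in time polynomial in the dimension was formulated by Beigi, Etesami, Mahmoody and Najafi \cite{bemn}. For a product source and a sequentially samplable target they approach the cost of the Knothe--Rosenblatt map, which need not be optimal. Couplings through shared noise are studied in \cite{axy,cep}. In particular, \cite{cep} shows that Kim--Milman maps are stable in $W_2$ up to a logarithmic factor when one target is sufficiently regular. These results do not give the optimal constant, and they do not apply under a Poincar\'e inequality at polynomial cost.

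Our main results are the following.
\begin{itemize}
\item For $h\le10^{-6}\epsilon^4/(d\Lambda^2\CP)$, an exact coupling with root mean square displacement at most $(1+\epsilon)W_2+\epsilon h$ can be simulated at polynomial expected cost, uniformly in $h$. Its output approximates the Brenier map (Theorem~\ref{thm:main}).
\item For $h$ above a constant times $(d\log\Lambda)^2/\Lambda^2$, with $\Lambda\ge d$ polynomial in $d$, this guarantee has exponential cost for small fixed $\epsilon$. This holds even if the marginals are only approximate and $1+\epsilon$ is replaced by a larger constant (Theorem~\ref{thm:lower}).
\end{itemize}

Several ingredients come from elsewhere. Particles are moved using a Markov-chain approximation of a Poisson equation in the feedback particle filter \cite{tmm}. The same equation governs the exit frequencies of a stopping rule \cite{lw}. Routing a flow along paths is used in lifted chains \cite{clp}, and redrawing the velocity along a straight path is the principle of rectified flow \cite{lgl}. Exactness relies on Nummelin splitting \cite{num} and on Bernoulli factories, whose use for perfect simulation goes back to \cite{agt,ldl}. Calling an exponentially expensive correction with exponentially small probability is done for finite state spaces in \cite{glmp}.

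Section~\ref{sec:method} describes the algorithm, Section~\ref{sec:analysis} states the results, and Section~\ref{sec:disc} discusses their limits. The longer proofs are in the appendices.

\section{Transport by Fractions of a Metropolis--Hastings Step}\label{sec:method}

\subsection{Notation}

The Euclidean norm is $|\cdot|$. We write $\|g\|$ for the norm of $L^2(\pi)$, and $\|U\|_{L^2}=(\E|U|^2)^{1/2}$ for a random vector $U$. The vector $\xi$ is standard Gaussian in $\RR^d$. The letters $c$ and $C$ denote positive absolute constants.

We remove the boundary by reflection. Let $\TT=(\RR/4\mathbb Z)^d$. Let $F:\TT\to\X$ act on each coordinate as $s\mapsto s$ on $[-1,1]$ and $s\mapsto2-s$ on $[1,3]$. This map is $1$-Lipschitz. A function $g$ on $\X$ is identified with $g\circ F$. Integrals in $dx$ are taken against the uniform probability, on $\X$ or on $\TT$, and $p$ is the density of $\pi$. In this way $\pi$ is also a law on $\TT$.

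Fix $\epsilon\in(0,1]$ and set
\begin{gather*}
\eta=\frac{\epsilon}{20},\qquad r=\frac{\eta}{\Lambda\sqrt d},\qquad \lambda=\frac{r^2}{6\CP},\qquad B=e^{2\Lambda\sqrt d}\Big(\frac{3d}{\eta r}\Big)^d,\qquad\theta=\frac78,\\
T=2\lceil2\lambda^{-1}\log B\rceil+1,\qquad S=\lceil32\log B\rceil,\qquad M=T(S+8\theta^S).
\end{gather*}
Then $M\le C\lambda^{-1}\log^2B$, which is bounded by a polynomial in $d$, $\Lambda$, $\CP$ and $1/\epsilon$.

\subsection{A Metropolis--Hastings kernel and its Poisson equation}

Let $Q$ be the kernel on $\TT$ that proposes $x+r\xi$ and accepts it with probability
\[
a(x,\xi)=\tfrac12e^{-\Lambda r|\xi|}\min\{1,e^{\Phi(x)-\Phi(x+r\xi)}\}.
\]
Put $b(x,\xi)=p(x)a(x,\xi)$. Since $\Phi$ is $\Lambda$-Lipschitz, for $0\le s\le1$ we have
\begin{equation}\label{eq:b}
b(x,\xi)=b(x+r\xi,-\xi),\qquad \tfrac12e^{-2\Lambda r|\xi|}p(x)\le b(x,\xi)\le\tfrac12p(x+sr\xi).
\end{equation}
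Thus $Q$ is $\pi$-reversible, with Dirichlet form
\[
\Ea(g)=\pi\big(g\,(I-Q)g\big)=\frac12\int\E\big[b(x,\xi)\{g(x+r\xi)-g(x)\}^2\big]dx .
\]
It commutes with the reflections, so it induces a $\pi$-reversible kernel on $\X$, also denoted by $Q$. The next result, proved in Appendix~\ref{app:A}, solves the Poisson equation of this kernel without bias and with bounded estimates.

\begin{prop}\label{prop:exact}
Assume \ref{A1}.
\begin{enumerate}[label=(\roman*)]
\item An exact sample of $\pi$ can be drawn at expected cost at most $CM$.
\item There is a Markov kernel $G$ on $\X$, which can be simulated from any point at expected cost at most $CM$, such that $M(I-Q)G\psi=\psi-\pi(\psi)$ for every bounded measurable $\psi$ on $\X$.
\end{enumerate}
\end{prop}

\subsection{The transport kernel}

Write $w=1-h\psi$, so that $0\le\psi\le1$, and let $u=MG\psi$, so that $0\le u\le M$. Suppose that a particle at $x$ takes a step of $Q$ with probability proportional to $hu(x)$. The density then changes by a multiple of $h(I-Q)u=h\{\psi-\pi(\psi)\}$, which is the required change. However, the particles move rarely and far.

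We therefore cut each step into $m$ equal pieces, with $m$ of order $1/h$. Each piece is travelled by a particle that is already at its starting point. The changes of density at the intermediate points cancel, and the upper bound in \eqref{eq:b} ensures that enough particles are available there. Repeating this $n$ times averages out the noise. The procedure is Algorithm~\ref{alg}.

\begin{algorithm}[htbp]
\caption{Transport from $\pi$ to $\pi'$}\label{alg}
\begin{algorithmic}[1]
\Require $X\in\X$; $\ n=\lceil16dM^2\rceil$, $\ m=\lfloor n/(2hM)\rfloor$, $\ t_i=i/n$
\State draw $Y_0$ uniformly from $F^{-1}(X)$
\For{$i=0,\dots,n-1$}
\State draw $\xi$, draw $k$ uniformly from $\{0,\dots,m-1\}$, and set $x=Y_i-kr\xi/m$
\State draw $\Xi\sim G(F(x),\cdot)$
\State draw $J\ge0$ with $\PP(J=j)=2^{-j-1}$, and $U_1,\dots,U_J$ independently from $\pi$
\State set $Y_{i+1}=Y_i+r\xi/m$ with probability
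\[
\frac{2mhM}{n}\cdot\frac{a(x,\xi)\,e^{\Phi(Y_i)-\Phi(x)}}{1-t_ih\psi(Y_i)}\cdot\psi(\Xi)\cdot\prod_{j=1}^J2t_{i+1}h\psi(U_j),
\]
\Statex\hspace{\algorithmicindent}and $Y_{i+1}=Y_i$ otherwise
\EndFor
\State\Return $Y=F(Y_n)$
\end{algorithmic}
\end{algorithm}

Two properties can be read off directly.
\begin{itemize}
\item Each factor in line 6 lies in $[0,1]$, by \eqref{eq:b} and $h\le1/2$. No normalizing constant is used.
\item For every input, the expected cost is at most $CnM$, hence at most $CdM^3$. This bound does not involve $h$.
\end{itemize}

\section{Mathematical Analysis}\label{sec:analysis}

Section~\ref{sec:upper} bounds the transport cost of Algorithm~\ref{alg}. Section~\ref{sec:lower} shows that a restriction on $h$ is necessary for any algorithm. Section~\ref{sec:ml} treats curves of posteriors and the multilevel estimator. Proofs not given here are in Appendix~\ref{app:B}.

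\subsection{Exactness and transport cost}\label{sec:upper}

The function $g=-hu/\pi(w)$ solves $(I-Q)g=f$. Define
\[
\Da=\frac r2\,\Ea(g)^{1/2}=\frac r2\,\pi(fg)^{1/2},
\]
which is a discrete version of $\|f\|_{-1}$.

\begin{prop}\label{prop:relay}
Assume \ref{A1}--\ref{A2} and let $X\sim\pi$. Then the output of Algorithm~\ref{alg} has law $\pi'$, and
\[
\|Y-X\|_{L^2}\le(1-h)^{-1/2}\,\Da+2rh .
\]
\end{prop}

\begin{proof}
Let $Z_i=1-t_ih\pi(\psi)$ and $p_i=(1-t_ih\psi)p/Z_i$. Then $p_0=p$, $p_n$ is the density of $\pi'$, and $p_i\ge(1-h)p$. With $\omega_i=h/(nZ_iZ_{i+1})$, direct calculation gives
\begin{equation}\label{eq:omega}
p_{i+1}-p_i=-\omega_i\{\psi-\pi(\psi)\}p,\qquad
\sum_{i=0}^{n-1}\omega_i=h\sum_{i=0}^{n-1}\Big(\frac{t_{i+1}}{Z_{i+1}}-\frac{t_i}{Z_i}\Big)=\frac h{\pi(w)} .
\end{equation}

\emph{Marginals.} The product in line 6 has mean $1/(2Z_{i+1})$. Given $Y_i=y$, $k$ and $\xi$, the particle therefore moves with probability $m\omega_ib(x,\xi)u(x)/p_i(y)$. Suppose that $Y_i$ has density $p_i$ on $\TT$. For bounded $\varphi$ on $\TT$, change variables from $y$ to $x$ to obtain
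\begin{align*}
\E\varphi(Y_{i+1})-\E\varphi(Y_i)
&=\omega_i\sum_{k=0}^{m-1}\int\E\Big[b(x,\xi)u(x)\Big\{\varphi\Big(x+\frac{k+1}mr\xi\Big)-\varphi\Big(x+\frac kmr\xi\Big)\Big\}\Big]dx\\
&=\omega_i\,\pi\big(u\,(Q-I)\varphi\big)=-\omega_i\,\pi\big(\{\psi-\pi(\psi)\}\varphi\big).
\end{align*}
The last step uses reversibility and Proposition~\ref{prop:exact}. By \eqref{eq:omega}, $Y_{i+1}$ has density $p_{i+1}$. By induction, $Y\sim\pi'$.

\emph{Noise.} Let $\Delta_i\in\{0,r\xi/m\}$ be the $i$th increment. Since $F$ is $1$-Lipschitz, $|Y-X|\le|\sum_i\Delta_i|$. We have $m\ge n/(4hM)$. Hence the martingale $\sum_i(\Delta_i-\E[\Delta_i\mid Y_i])$ has second moment at most $nr^2d/m^2\le r^2h^2$.

\emph{Drift.} For $0\le k\le m$ put $I_k(y)=\E[\xi\,b(x,\xi)u(x)]$, where $x=y-kr\xi/m$. Then
\[
\E[\Delta_i\mid Y_i=y]=\frac{\omega_i\{V(y)+V'(y)\}}{p_i(y)},\qquad
V=\frac r{2m}\sum_{k=0}^{m-1}(I_k+I_{m-k}),\qquad V'=\frac r{2m}(I_0-I_m).
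\]
By \eqref{eq:omega}, the $L^2$ norms of these conditional means add up to at most
\begin{equation}\label{eq:drift}
(1-h)^{-1/2}\frac h{\pi(w)}\big(\|V/p\|+\|V'/p\|\big).
\end{equation}
Replacing $\xi$ by $-\xi$ in $I_{m-k}$ and using the symmetry in \eqref{eq:b} gives
\[
(I_k+I_{m-k})(y)=\E\big[\xi\,b(x,\xi)\{u(x)-u(x+r\xi)\}\big],\qquad x=y-kr\xi/m .
\]
The coordinates of $\xi$ are orthonormal, so $|\E[\xi H(\xi)]|^2\le\E H(\xi)^2$ for scalar $H$. Combining this with Jensen's inequality and $b(x,\xi)\le p(y)/2$, we find
\[
\|V/p\|^2=\int\frac{|V|^2}p\,dy\le\frac{r^2}8\int\E\big[b(x,\xi)\{u(x)-u(x+r\xi)\}^2\big]dx=\frac{r^2}4\Ea(u).
\]
In the same way $|I_k|\le Mp/2$, so $|V'|/p\le rM/(2m)\le r/16$. Thus \eqref{eq:drift} is at most $(1-h)^{-1/2}\Da+rh$. Adding the noise completes the proof.
\end{proof}

Comparing $\Da$ with $\|f\|_{-1}$ and with $W_2$ gives the main positive result. Set
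\[
h_\star=\frac{10^{-6}\,\epsilon^4}{d\,\Lambda^2\,\CP}.
\]

\begin{theo}\label{thm:main}
Assume \ref{A1}--\ref{A2}, and let $\epsilon\in(0,1]$ and $X\sim\pi$. Algorithm~\ref{alg} returns $Y$ with law exactly $\pi'$. Its expected cost is at most $CdM^3$, which is polynomial in $d$, $\Lambda$, $\CP$ and $1/\epsilon$ and independent of $h$. Moreover:
\begin{enumerate}[label=(\roman*)]
\item For every $h\le1/2$, $\ \|Y-X\|_{L^2}\le(1+\epsilon)(1-h)^{-1/2}\|f\|_{-1}+\epsilon h$.
\item If $h\le h_\star$, then
\[
\|Y-X\|_{L^2}\le(1+\epsilon)\,W_2(\pi,\pi')+\epsilon h .
\]
\item If $h\le h_\star$ and $\mathsf T$ is the optimal (Brenier) map from $\pi$ to $\pi'$, then
\[
\|Y-\mathsf T(X)\|_{L^2}\le C\sqrt\epsilon\,\{W_2(\pi,\pi')+h\}.
\]
\end{enumerate}
\end{theo}

When $h/W_2$ is polynomially bounded, the additive term in (ii) can be absorbed by decreasing $\epsilon$, with the corresponding change in $h_\star$. The guarantee is then purely multiplicative.

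\subsection{Hardness above the threshold}\label{sec:lower}

The lower bound applies to any method of generating a pair $(X,Y)$, whether or not it starts from a given $X$. Exact samples of $\pi$ and $\pi'$ may be requested at unit cost.

\begin{theo}\label{thm:lower}
There are absolute constants $c$ and $C$ with the following property. Let $\Lambda\ge d\ge C$, $A\ge1$ and
\[
C\Big(\frac{A\,d\log\Lambda}{\Lambda}\Big)^2\le h\le\frac12 .
\]
Suppose that, on every instance of \ref{A1}--\ref{A2} with these values of $d,\Lambda,h$ and with $\CP=60$, an algorithm returns a pair $(X,Y)$ whose marginals are within $ch$ of $\pi$ and $\pi'$ in total variation and which satisfies
\[
\E|Y-X|\le A\,W_2(\pi,\pi')+ch .
\]
Then its expected cost is at least $c\,h^{3/2}e^{cd}-2$ on some instance.
\end{theo}

It follows that, for $\alpha<2$, no polynomial-cost algorithm achieves Theorem~\ref{thm:main}(ii) up to a threshold of the form $\Lambda^{-\alpha}/\mathrm{poly}(d,\CP,1/\epsilon)$. Indeed, fix a small $\epsilon$ and take $\Lambda$ to be a sufficiently large fixed power of $d$. Such a threshold then lies in the range of Theorem~\ref{thm:lower} with $A=2$, and the lower bound is exponential in $d$. On the same instances, Proposition~\ref{prop:exact} and rejection sampling give exact samples of both laws at polynomial cost.

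The exponent has a simple explanation. A $\Lambda$-Lipschitz misfit can create an almost empty gap of width about $1/\Lambda$. Carrying mass $h$ around the gap has squared cost $h^2$, and jumping across it has squared cost $h/\Lambda^2$. Jumps become worthwhile when $h$ exceeds $\Lambda^{-2}$, and in high dimension their landing points can be hidden.

\subsection{Curves of posteriors and multilevel estimation}\label{sec:ml}

Posteriors that are far apart can be joined through intermediate ones. The length of a curve $(\pi_t)_{0\le t\le1}$ is the supremum of $\sum_iW_2(\pi_{t_{i-1}},\pi_{t_i})$ over partitions of $[0,1]$.

\begin{cor}\label{cor:curve}
Let $\pi_t\propto e^{-\Phi_t}$ satisfy \ref{A1} with common constants, and suppose that $\sup_\X|\Phi_t-\Phi_s|\le H|t-s|$. Then $X\sim\pi_0$ can be moved to $Y\sim\pi_1$ with
\[
\|Y-X\|_{L^2}\le(1+\epsilon)\operatorname{length}\big((\pi_t)\big)+2\epsilon H
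\]
at expected cost at most $C\lceil2H/h_\star\rceil dM^3$.
\end{cor}

\begin{proof}
Split $[0,1]$ into $N=\lceil2H/h_\star\rceil$ equal intervals $[s,t]$. On each, $w=\exp(\Phi_s-\Phi_t-H/N)$ satisfies \ref{A2} with $h=2H/N\le h_\star$. Apply Theorem~\ref{thm:main}(ii) and add the displacements.
\end{proof}

Now consider levels $\pi_l\propto e^{-\Phi_l}$, $l\ge0$, with mesh sizes $h_l=2^{-l}$.
\begin{enumerate}[resume*=ass]
\item\label{A3} For $l\ge1$, $\sup_\X|\Phi_l-\Phi_{l-1}|\le c_\Phi h_l$, and the misfits $(1-t)\Phi_{l-1}+t\Phi_l$, $0\le t\le1$, satisfy \ref{A1} with common constants. Evaluating $\Phi_l$ takes work at most $h_l^{-\zeta}$, where $0\le\zeta<2$.
\end{enumerate}
Let $\pi_\infty$ be the limiting posterior. Draw independent $X_0^i\sim\pi_0$ by Proposition~\ref{prop:exact}, and obtain $X_l^i$ from $X_{l-1}^i$ by Corollary~\ref{cor:curve}. For $N_0\ge\dots\ge N_L$, the paired estimator of \cite{bdj} is
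\[
\widehat\pi_L(\varphi)=\frac1{N_0}\sum_{i=1}^{N_0}\varphi(X_0^i)+\sum_{l=1}^L\frac1{N_l}\sum_{i=1}^{N_l}\{\varphi(X_l^i)-\varphi(X_{l-1}^i)\}.
\]

\begin{cor}\label{cor:ml}
Assume \ref{A3} and let $\varphi$ be $1$-Lipschitz. Then $\widehat\pi_L(\varphi)$ is unbiased for $\pi_L(\varphi)$. At every level with $2c_\Phi h_l\le h_\star$,
\[
\|X_l^i-X_{l-1}^i\|_{L^2}\le(1+\epsilon)W_2(\pi_{l-1},\pi_l)+2\epsilon c_\Phi h_l .
\]
For $\delta\in(0,1]$, one can choose $L$ and $(N_l)$ so that the mean square error for $\pi_\infty(\varphi)$ is at most $\delta^2$ and the expected total work is at most $C_\zeta\,\mathrm{poly}(d,\Lambda,\CP,c_\Phi,1/\epsilon)\,\delta^{-2}$.
\end{cor}

This realizes the oracle assumed in \cite[Corollary 3.4]{bdj}, with all work counted. The Poincar\'e constant can be exponential in the size of the misfit, but need not be. For convex misfits it is at most $d$, whatever the noise level \cite{fnt}.

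\section{Discussion}\label{sec:disc}

Under \ref{A1}, fine transitions can be coupled exactly and almost optimally at polynomial cost. For coarse transitions, an exact coupling can still be obtained at nearly the length of a connecting curve that satisfies \ref{A1}, but the optimal cost is out of reach in the worst case. A method that learns near-optimal couplings at coarse levels must therefore use further structure of the problem.

The polynomial in Theorem~\ref{thm:main} has high degree. We have not implemented Algorithm~\ref{alg}, and we do not claim that it estimates expectations faster than reweighting. The two thresholds agree in the exponent of $\Lambda$, but differ by a factor of order $d^3\log^2\Lambda$ for fixed $\epsilon$ and $\CP$. Unbounded parameter spaces, and in particular untruncated Gaussian priors, are not covered.

\appendix
\section{Proofs for Section~\ref{sec:method}}\label{app:A}

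\begin{lem}\label{lem:smooth}
Assume \ref{A1}. For a square-integrable $g$ on $\X$, let $Pg(x)=\E g(x+r\xi)$. Then
\[
\|g-Pg\|\le2e^{3\eta}\Ea(g)^{1/2},\qquad\|\nabla Pg\|\le\frac{2e^{3\eta}}r\,\Ea(g)^{1/2}.
\]
On centered functions on $\X$, the spectrum of $Q$ lies in $[0,1-\lambda]$.
\end{lem}

\begin{proof}
Write $\delta g=g(x+r\xi)-g(x)$, so that $Pg-g=\E[\delta g]$ and $r\nabla Pg=\E[\xi\,\delta g]$. We have $2\Lambda r|\xi|\le\eta+\eta|\xi|^2/d$. Hence, for a unit vector $v$, both $\E e^{2\Lambda r|\xi|}$ and $\E[\langle v,\xi\rangle^2e^{2\Lambda r|\xi|}]$ are at most
\[
e^\eta(1-2\eta/d)^{-(d+2)/2}\le e^{6\eta}.
\]
By the Cauchy--Schwarz inequality, $|Pg-g|^2$ and $r^2|\nabla Pg|^2$ are at most $e^{6\eta}\E[e^{-2\Lambda r|\xi|}(\delta g)^2]$. By \eqref{eq:b}, the last expectation has $\pi$-integral at most $4\Ea(g)$. This proves the two bounds.

Apply the Poincar\'e inequality to $Pg$. Since $r\le\eta\CP^{1/2}$ and $\eta\le1/20$,
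\[
\Var_\pi(g)\le4e^{6\eta}\big(1+\CP^{1/2}/r\big)^2\Ea(g)\le\frac{6\CP}{r^2}\Ea(g)=\frac{\Ea(g)}\lambda .
\]
Finally, $Q$ is positive semidefinite because $a\le1/2$.
\end{proof}

A \emph{$q$-coin} is a procedure that returns independent Bernoulli variables with mean $q$, where $q$ need not be known. We use the following case of Huber's linear Bernoulli factory \cite{huber}: for $q\le2/5$, a $2q$-coin can be tossed using a $q$-coin an expected number of times that is bounded by an absolute constant.

\begin{lem}\label{lem:ratio}
Given a $q_1$-coin and a $q_2$-coin with $q_2>0$ and $q_1\le\frac23q_2$, one can toss a $(q_1/q_2)$-coin with at most $C/q_2$ expected tosses.
\end{lem}

\begin{proof}
Pick one of the two coins uniformly and toss it, and repeat until heads appears. This takes at most $2/q_2$ expected tosses. The last coin picked is the first one with probability $q=q_1/(q_1+q_2)\le2/5$. Now $q_1/q_2=\sum_{j\ge1}2^{-j}(2q)^j$. So draw $j$ with probability $2^{-j}$, and return heads if $j$ tosses of a $2q$-coin are all heads.
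\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:exact}]
All chains in this proof are on $\X$, and expected costs are combined by Wald's identity. Partition $\X$ into $\lceil2d/(\eta r)\rceil^d$ equal cubes, called cells. Each cell $D$ has diameter at most $\eta r/\sqrt d$. Since $p\ge e^{-2\Lambda\sqrt d}$, it has $\pi(D)\ge1/B$. Note that $B\ge1200$ and $\theta^S\le B^{-4}$. Rejection sampling from the prior, with acceptance probability $e^{\Phi(0)-\Phi(x)-\Lambda\sqrt d}$, samples $\pi$ at expected cost at most $CB$.

\emph{Mixing.} Each step of $Q$ is accepted with probability at least $\frac12e^{-2\eta}\ge\frac14$. A proposal has density at most $\{1+4/(r\sqrt{2\pi})\}^d\le(3/r)^d$ with respect to the prior, and hence at most $B$ with respect to the posterior. The state just after the first acceptance therefore has density at most $2B$ with respect to $\pi$. Let $s=(T-1)/2$. Split according to whether an acceptance occurs in the first $s$ steps, and use Lemma~\ref{lem:smooth}. For $t\ge2s$ this gives
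\[
|Q^t(x,D)-\pi(D)|\le(3/4)^s+\sqrt{2B}\,e^{-\lambda s}\le\frac{1+\sqrt{2B}}{B^2}\le\frac1{4B}.
\]
Consequently
\begin{equation}\label{eq:mix}
Q^t(x,D)\ge\tfrac34\pi(D)\qquad\text{for all $x$, all cells $D$ and all $t\ge T-1$.}
\end{equation}

\emph{Forgetting the position within a cell.} Let $\phi$ and $\phi_*$ be the centered Gaussian densities with covariances $I$ and $\frac d{d+1}I$. For $z$ in a cell $D$ with center $z_D$, put $v=(z-z_D)/r$, so that $|v|\le\eta/\sqrt d$. With $s=|\xi+v|/\sqrt d$,
\[
\frac{\phi_*(\xi+v)}{\phi(\xi)}\,e^{2\Lambda r|\xi|}\le\exp\Big(\frac12-\frac{s^2}2+3\eta s+\frac52\eta^2\Big)\le e^{1/2+7\eta^2}\le2 .
\]
Hence $a_*(z,\xi):=\phi_*(\xi+v)/\{4\phi(\xi)\}\le a(z,\xi)$. Call a step from $z$ \emph{marked} if the uniform variable used to accept it is below $a_*(z,\xi)$. A step is marked with probability exactly $1/4$. Given that it is marked, its endpoint has the law $\nu_D$ of $F(z_D+r\xi_*)$, where $\xi_*$ has density $\phi_*$. This law depends on $z$ only through $D$.

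\emph{An expensive regeneration.} Run $T$ steps from $x$, and let $D$ be the cell occupied after $T-1$ steps. Declare a regeneration if the last step is marked and an independent coin with mean $\pi(D)/\{2Q^{T-1}(x,D)\}$ shows heads. Regeneration has probability exactly $1/8$, and given regeneration the endpoint has law $\nu=\sum_D\pi(D)\nu_D$. Thus
\[
Q^T(x,\cdot)=(1-\theta)\nu+\theta R(x,\cdot),
\]
where $R(x,\cdot)$ is the law of the endpoint given no regeneration.

By \eqref{eq:mix}, Lemma~\ref{lem:ratio} applies with $q_1=\pi(D)/2$ and $q_2=Q^{T-1}(x,D)\ge3/(4B)$. These coins cost at most $CB$ and $CT$ per toss. Repeating the block until there is no regeneration therefore simulates $R$ at expected cost at most $CB^2T$. For a signed measure $\sigma$ of total mass zero we have $\sigma Q^T=\theta\sigma R$, so
\begin{equation}\label{eq:zero}
\sigma Q^{jT}=\theta^j\sigma R^j,\qquad j\ge0 .
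\end{equation}

\emph{Proof of (ii).} Define
\[
G=\frac1M\sum_{k=0}^{T-1}Q^k\Big(\sum_{j<S}Q^{jT}+\sum_{j\ge S}\theta^jR^j\Big).
\]
By the choice of $M$ this is a mixture of Markov kernels. Let $v$ be the bracket applied to $\psi$. By \eqref{eq:zero} with $\sigma=\delta_x-\pi$,
\[
v(x)-\pi(v)=\sum_{j\ge0}\{Q^{jT}\psi(x)-\pi(\psi)\},
\]
and the series converges uniformly. Hence $M(I-Q)G\psi=(I-Q^T)v=\psi-\pi(\psi)$. The expected cost of sampling the mixture is at most $CST+CB^2T\sum_{j\ge S}j\theta^j\le CM$.

\emph{Proof of (i).} Let $\mu=\delta_0Q^{ST}$, $\mu_-=\delta_0R^S$ and $\mu_+=\pi R^S$. By \eqref{eq:zero}, $\pi=\mu-\theta^S\mu_-+\theta^S\mu_+$. Draw a point from $\mu$ and let $D$ be its cell. With probability
\[
\frac{\theta^S\mu_-(D)}{\mu(D)}=2B\theta^S\cdot\frac{\mu_-(D)/(2B)}{\mu(D)},
\]
replace $D$ by the cell of a draw from $\mu_+$. The resulting cell has law $(\pi(D))_D$.

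To decide on the replacement, first toss a coin with the known mean $2B\theta^S\le2B^{-3}$. Only if it shows heads, toss the second factor by Lemma~\ref{lem:ratio}, which applies because $\mu(D)\ge3/(4B)$. That toss and the draw from $\mu_+$ cost at most $CB^3ST$ on average. The overall expected cost is therefore at most $CST\le CM$. Finally, sample $\pi$ conditioned on the cell by rejection from the uniform law on the cell. This has bounded expected cost, because $\Phi$ varies by less than one there.
\end{proof}

\section{Proofs for Section~\ref{sec:analysis}}\label{app:B}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Exactness and the cost bound have been proved. It remains to bound $\Da$.

\emph{Part (i).} By Lemma~\ref{lem:smooth} and $\|f\|\le h$,
\[
\Ea(g)=\pi\big(f(g-Pg)\big)+\pi(fPg)\le2e^{3\eta}\Ea(g)^{1/2}\big(h+\|f\|_{-1}/r\big).
\]
Thus $\Da\le e^{3\eta}(\|f\|_{-1}+rh)$. Proposition~\ref{prop:relay} and $r\le\eta=\epsilon/20$ give (i).

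\emph{An approximate potential.} Suppose that $h\le h_\star$, which implies $h\le\eta^2\lambda$. Let $\tau=\eta\lambda$ and
\[
g_\tau=(\tau+I-Q)^{-1}f=\sum_{k\ge0}(1+\tau)^{-k-1}Q^kf,\qquad\Da_\tau=\frac r2\,\pi(fg_\tau)^{1/2}.
\]
Then $|g_\tau|\le2h/\tau\le2\eta$. Since $I-Q\ge\lambda$ on centered functions, the spectral theorem gives
\[
\Da^2\le(1+\eta)\Da_\tau^2,\qquad\Ea(g_\tau)\le\pi(fg_\tau).
\]
Put $\chi=\frac{r^2}4Pg_\tau$. By Lemma~\ref{lem:smooth},
\begin{equation}\label{eq:chi}
\|\nabla\chi\|\le e^{3\eta}\Da_\tau,\qquad\pi(f\chi)\ge\Da_\tau^2-e^{3\eta}rh\,\Da_\tau .
\end{equation}
For a unit vector $v$, the second derivative of $\chi$ along $v$ is $\frac14\E[(\langle v,\xi\rangle^2-1)g_\tau(x+r\xi)]$. Its absolute value is at most $\eta$. For any coupling $(X,Y')$ of $\pi$ and $\pi'$ we have $\pi(f\chi)=\E[\chi(Y')-\chi(X)]$. Taylor's formula and \eqref{eq:chi} then give
\begin{equation}\label{eq:taylor}
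\Da_\tau^2\le\E\langle\nabla\chi(X),Y'-X\rangle+e^{3\eta}rh\,\Da_\tau+\frac\eta2\,\E|Y'-X|^2 .
\end{equation}

\emph{Part (ii).} Write $W=W_2(\pi,\pi')$ and $\beta=e^{3\eta}(W+rh)$. For the optimal coupling, \eqref{eq:chi} and \eqref{eq:taylor} give $\Da_\tau^2\le\beta\Da_\tau+\eta\beta^2/2$. Hence $\Da_\tau\le(1+\eta/2)\beta$ and $\Da\le e^{4\eta}(W+rh)$. Since $(1-h)^{-1/2}\le e^\eta$, Proposition~\ref{prop:relay} yields
\[
\|Y-X\|_{L^2}\le e^{5\eta}(W+rh)+2rh\le(1+\epsilon)W+\epsilon h .
\]

\emph{Part (iii).} Let $Y'$ be either $Y$ or $\mathsf T(X)$. In both cases $\|Y'-X\|_{L^2}\le e^{2\eta}\Da_\tau+2rh$, by Proposition~\ref{prop:relay} and the optimality of $\mathsf T$. Expand the square and use \eqref{eq:chi}, \eqref{eq:taylor} and $r\le\eta$:
\begin{align*}
\E|Y'-X-\nabla\chi(X)|^2&\le(1+\eta)(e^{2\eta}\Da_\tau+2rh)^2+(e^{6\eta}-2)\Da_\tau^2+2e^{3\eta}rh\,\Da_\tau\\
&\le C\eta(\Da_\tau+h)^2 .
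\end{align*}
The triangle inequality and $\Da_\tau\le2(W+h)$ give (iii).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We construct a law concentrated on many thin arms that leave the origin. The tips of the arms come in nearby pairs, and finding a pair amounts to finding a collision of a random function. In this proof, integrals are against Lebesgue measure and densities are unnormalized. Put
\[
\rho=\frac{20\,d\log\Lambda}\Lambda,\qquad\ell=5\rho,\qquad c_0=\frac1{12000}.
\]
We take $c\le c_0$. If $C$ is large enough, the hypotheses imply $\rho\le1/100$, $A\ell\le c_0\sqrt h$ and $\Lambda^{-4d}\le c_0h$.

\emph{The arms.} Write $x=(x^{(1)},x^{(2)})$, with blocks of dimensions $\lfloor d/2\rfloor$ and $\lceil d/2\rceil$. By the standard packing bound on the sphere, there are unit vectors $e_1,\dots,e_{2N}$ in $\RR^{\lfloor d/2\rfloor}$ with pairwise inner products at most $1/2$, where $N\ge e^{c'd}$ for an absolute $c'>0$. We regard them as vectors of either block. They satisfy
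\begin{equation}\label{eq:rays}
|se_i-te_j|\ge s/2\qquad(i\ne j,\ s,t\ge0).
\end{equation}
Let $\sigma$ map each of $\{1,\dots,N\}$ and $\{N+1,\dots,2N\}$ onto $\{1,\dots,N\}$ by independent uniform bijections. The arm $\Gamma_j:[0,1]\to\X$ follows the three segments
\[
(0,0)\ \to\ (\tfrac12e_j,0)\ \to\ (\tfrac12e_j,\tfrac12e_{\sigma(j)})\ \to\ (\ell e_j,\tfrac12e_{\sigma(j)}).
\]
It rests at the origin on $[0,\frac13]$, rests at its tip on $[\frac23,1]$, and moves at constant speed, at most $5$, in between.

\emph{The densities.} Let $k(z)=(e^{-\Lambda|z|/2}-\Lambda^{-10d})_+$. This function is log-concave and supported on the ball of radius $\rho$. It is at least $1/2$ on the centered cube of side $1/(\Lambda\sqrt d)$, so $\int k\ge\Lambda^{-2d}$. Define
\begin{gather*}
q(x)=\frac1{2N}\sum_{j=1}^{2N}\int_0^1k(x-\Gamma_j(t))\,dt,\\
k_-(x)=\frac1N\sum_{j\le N}k(x-\Gamma_j(1)),\qquad k_+(x)=\frac1N\sum_{j>N}k(x-\Gamma_j(1)).
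\end{gather*}
These functions have the same integral as $k$. They vanish outside the closed $\rho$-neighborhood $\mathcal T\subset\X$ of the arms. Also $q\ge k/3$ and $q\ge(k_++k_-)/6$.

To obtain a positive density we add a background. Let $\langle x\rangle=(|x|^2+\rho^2/4)^{1/2}$. Let $s$ be the multiple of $\langle x\rangle^{-2d}e^{-2\langle x\rangle}$ whose minimum on $\X$ is $\Lambda^{-10d}$. Since $\rho/2\le\langle x\rangle\le2\sqrt d$, we have $s\le\Lambda^{-7d}$. Set
\[
\gamma=q+s,\qquad\gamma'=\gamma+\frac h{12}(k_+-k_-),\qquad\Phi=-\log\gamma,\qquad w=\frac{\gamma'}{(1+h/2)\gamma}.
\]
Then $\pi\propto\gamma$ and $\pi'\propto\gamma'$ have the same normalizing constant. Since $|\gamma'/\gamma-1|\le h/2$, assumption \ref{A2} holds. Both laws give mass at most $\Lambda^{-4d}$ to the complement of $\mathcal T$. Two tips with the same value of $\sigma$ are within $2\ell$ of each other. Translating the excess mass between them gives
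\begin{equation}\label{eq:Wsmall}
W_2(\pi,\pi')\le2\ell\sqrt{h/12}\le c_0h/A .
\end{equation}

\emph{Lipschitz bound.} Almost everywhere, $|\nabla k|\le\frac\Lambda2(k+\Lambda^{-10d})$, and so $|\nabla q|\le\frac\Lambda2\gamma$. Also $|\nabla\log s|\le2d/\rho+2\le\Lambda/2$. Hence $|\nabla\gamma|\le\Lambda\gamma$, and $\Phi$ is $\Lambda$-Lipschitz.

\emph{Poincar\'e inequality.} Let $g\in C^1(\X)$ satisfy $\int gk=0$. A log-concave law on a convex set has Poincar\'e constant at most the squared diameter of the set, by the weighted Payne--Weinberger inequality \cite{fnt}. Hence
\[
\int g^2k\le\int|\nabla g|^2k\le3\int|\nabla g|^2q .
\]
Along an arm,
\[
g(\Gamma_j(t)+z)^2\le2g(z)^2+50\int_0^1|\nabla g(\Gamma_j(t')+z)|^2dt'.
\]
Integrating against $k(z)\,dz$ and averaging over $j$ and $t$ gives $\int g^2q\le56\int|\nabla g|^2q$.

For the background, consider the field $V=s\,x/\langle x\rangle$. It satisfies $|V|\le s$, it points outwards on $\partial\X$, and
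\[
-\frac{\operatorname{div}V}s=-\frac d{\langle x\rangle}+\frac{(2d+1)|x|^2}{\langle x\rangle^3}+\frac{2|x|^2}{\langle x\rangle^2}.
\]
This is at least $1$ for $|x|\ge\rho/2$ and at least $-2d/\rho$ everywhere. Integration by parts gives
\[
\int g^2s\le2\int|g|\,|\nabla g|\,s+\Big(1+\frac{2d}\rho\Big)\int_{|x|\le\rho/2}g^2s .
\]
On $\{|x|\le\rho/2\}$ we have $k\ge\frac12\Lambda^{-5d}\ge2(1+2d/\rho)s$. Using $2|g||\nabla g|\le g^2/2+2|\nabla g|^2$, we obtain $\int g^2s\le4\int|\nabla g|^2s+\int g^2k$. Altogether $\int g^2\gamma\le60\int|\nabla g|^2\gamma$. Since variance is unchanged by adding a constant, \ref{A1} holds with $\CP=60$.

\emph{What an evaluation reveals.} By \eqref{eq:rays}, the half-lines $\{te_j:t\ge\ell\}$ are more than $2\rho$ apart. Let $j(x)$ be the index of the half-line within distance $\rho$ of $x^{(1)}$, and set $j(x)=0$ if there is none. This function does not depend on $\sigma$. Only the second and third segments of $\Gamma_j$ depend on $\sigma$, and their first block lies on the $j$th half-line. Hence $\Phi(x)$ and $w(x)$ can be computed from at most one value of $\sigma$, namely $\sigma(j(x))$. A sample of $\pi$ or $\pi'$ also needs at most one value, because these laws are mixtures of the arms and the background with known weights.

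\emph{A cheap coupling finds collisions.} Let
\[
\varphi_0(x)=\min\{(|x^{(2)}|-\tfrac14)_+,1\},\qquad\varphi(x)=\varphi_0(x)\,\mathbf 1\{j(x)>N\}.
\]
Then $\varphi\ge1/5$ on the support of $k_+$ and $\varphi=0$ on the support of $k_-$. Since $\int\gamma\le2\int k$, we get $\pi'(\varphi)-\pi(\varphi)\ge h/120$.

Let $\mathcal C$ be the event that $1\le j(X)\le N<j(Y)$ and $\sigma(j(X))=\sigma(j(Y))$. We claim that
\begin{equation}\label{eq:claim}
\varphi(Y)-\varphi(X)\le20|Y-X|+\mathbf 1_{\mathcal C}+\mathbf 1\{X\notin\mathcal T\}+\mathbf 1\{Y\notin\mathcal T\}.
\end{equation}
Suppose that $X,Y\in\mathcal T$ and $\varphi(Y)-\varphi(X)>20|Y-X|$. Then $|Y-X|<1/20$ and $\varphi(Y)>0$. Also $\varphi(X)\ne\varphi_0(X)$, because $\varphi_0$ is $1$-Lipschitz. So both points have a second block of norm above $1/4$. Each is therefore within $\rho$ of the second or third segment of an arm, and the indices of these arms satisfy $1\le j(X)\le N<j(Y)$. If their values of $\sigma$ differed, \eqref{eq:rays} in the second block would give $|Y-X|\ge\frac12(\frac14-\rho)-2\rho\ge\frac1{10}$, a contradiction. This proves \eqref{eq:claim}.

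By \eqref{eq:Wsmall} and the hypothesis, $\E|Y-X|\le2c_0h$ for every $\sigma$. Taking expectations in \eqref{eq:claim} and using the bounds on the marginals, we find
\[
\PP(\mathcal C)\ge\frac h{120}-46c_0h\ge\frac h{240}.
\]

\emph{Counting queries.} Let $\bar n$ be the expected cost, averaged over $\sigma$. Simulate the algorithm by queries to $\sigma$, and add two final queries at $j(X)$ and $j(Y)$. On $\mathcal C$, two distinct queries have returned the same value. For $i\le N/2$, the answer to the $i$th distinct query is uniform on at least $N/2$ values, of which at most $i-1$ give a collision. The first $n_0\le N/2$ queries thus contain a collision with probability at most $n_0^2/N$. Markov's inequality gives
\[
\frac h{240}\le\frac{n_0^2}N+\frac{\bar n+2}{n_0}.
\]
Take $n_0=(hN/480)^{1/2}$. Then $\bar n+2\ge(h/480)^{3/2}N^{1/2}$. Some $\sigma$ has expected cost at least $\bar n$, and the theorem follows.
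\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:ml}]
The marginals are exact, so the estimator is unbiased. If $2c_\Phi h_l\le h_\star$, Corollary~\ref{cor:curve} uses a single interval, and the displacement bound is Theorem~\ref{thm:main}(ii).

Letting $\epsilon\to0$ in Theorem~\ref{thm:main}(i) shows that $W_2(\pi,\pi')\le(2\CP)^{1/2}h$ under \ref{A1}--\ref{A2}. The curve from level $l-1$ to level $l$ therefore has length at most $2(2\CP)^{1/2}c_\Phi h_l$. Put $A=\CP^{1/2}+(6\CP^{1/2}+2)c_\Phi$. By Corollary~\ref{cor:curve}, $\|X_l^i-X_{l-1}^i\|_{L^2}\le Ah_l$, and by \ref{A1}, $\Var_{\pi_0}(\varphi)\le A^2$.

The bias is thus at most $\sum_{l>L}Ah_l=Ah_L$. By Minkowski's inequality, as in \cite[Theorem 3.1]{bdj}, the standard deviation is at most $\sum_{l=0}^LAh_lN_l^{-1/2}$. Choose the smallest $L$ with $Ah_L\le\delta/2$, and set
\[
N_l=\big\lceil4A^2\Sigma^2\delta^{-2}h_l^{1+\zeta/2}\big\rceil,\qquad\Sigma=\sum_{l\ge0}h_l^{1/2-\zeta/4}<\infty .
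\]
Both the bias and the standard deviation are then at most $\delta/2$. Moreover $\sum_{l\le L}N_lh_l^{-\zeta}\le C_\zeta(1+A^2)\delta^{-2}$. Each particle uses at most $C(1+c_\Phi/h_\star)dM^3$ expected evaluations per level, which gives the bound on the work.
\end{proof}

\end{document}
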